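# Swarm Lotteries: Solving discounted MDPs with few calls to any weak policy improver

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak policy improver takes a suboptimal policy and names some actions that would improve it. It reports no numbers and may choose its answer adversarially. We show that exact answers from any such improver, with no other access to the environment, suffice to find an optimal policy of every finite discounted MDP in $O(|S|^6|A|^5\log 2H)$ calls, where $H$ is a known bound on $1/(1-\gamma)$. Rewards and transition probabilities may be arbitrary reals. The learner keeps an exponentially large ensemble of models and proposes a stochastic policy that no large supermajority wants to change, so the bound counts calls and not running time. Stochastic policies are necessary: on a family with $O(\log H)$ states, every learner that proposes deterministic policies needs $H^{\Omega(1)}$ calls. Some dependence on $H$ is also necessary for a polynomial bound. Finally, suppose that one of $K$ given heads is the true MDP and that each answer is one state-action pair. We determine the exact worst-case number of corrections for learners without internal randomness. It is at most $|A|\ln K$, and it equals $\lfloor\log_2K\rfloor$ for two actions.

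## 1 Introduction

Ensemble methods in reinforcement learning (RL) must turn the opinions of many heads into one policy. Bootstrapped DQN [2] follows a sampled head, and Ensemble Voting [3] follows the plurality. Chourasia [1] observed that a policy improves under any switch to preferable actions, whether or not they are greedy. His Swarm RL algorithms use this freedom to let heads share knowledge through action preferences, a connection with voting that was developed in [4]. That work left open a bound on net regret and the role of the number of heads.

Behind these questions lies a more basic one: how much can be learned from weak improvements alone? Greedy improvements reach an optimal policy in a number of steps polynomial in the size and the horizon [6, 7]. Arbitrary improvements, applied one after another, can take exponentially many steps [5]. But a learner need not apply the improvements it is given. It can treat them as evidence and ask about a different policy.

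We show that such a learner can make every weak improver efficient. For arbitrary real MDPs, the number of calls is polynomial in the numbers of states and actions and logarithmic in the horizon (Theorem 4.1). The learner never observes a reward, a transition or a value, and it cannot choose which state it hears about. To our knowledge, no subexponential bound was known under this feedback. The result assumes exact feedback and unlimited computation, and it does not concern learning from sampled trajectories.

The intuition comes from voting. Let all heads evaluate one common policy. Suppose that every possible change to it is opposed by a fixed share of the heads. Then any answer of the improver refutes that share. Among deterministic policies such a compromise need not exist. We construct $2^k$ heads on $O(k)$ states for which every deterministic policy has a switch approved by all heads but one. Among stochastic policies a compromise always exists. Our main technical result is that one exists on a finite grid fixed before the heads are known, which lets a finite ensemble represent all real MDPs.

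After some background, we define weak improvers and state two existence theorems for stable policies. We derive bounds on corrections and net regret from them, and then give the algorithm. We close with MDPs showing that neither stochastic policies nor a dependence on the horizon can be avoided. Proofs are in the appendices.

## 2 Background

### 2.1 Notation

An MDP is $M=(S,A,T,R,\gamma)$, with $S$ and $A$ finite, $|A|\ge2$ and $\gamma\in[0,1)$. Write $n=|S|$ and $m=|S||A|$. The *horizon* is $1/(1-\gamma)$.

A *policy* $\pi$ assigns a distribution $\pi(\cdot|s)$ on $A$ to each state. It is *pure* if all these distributions are point masses. Its transition matrix is $T_\pi$ and its value functions are $V^\pi$ and $Q^\pi$. Its advantage is $\Delta^\pi(s,a)=Q^\pi(s,a)-V^\pi(s)$. A policy is optimal exactly when it has no positive advantage.

The Bellman equation gives

$$\sum_a\pi(a|s)\Delta^\pi(s,a)=0\qquad\text{for all }s. \tag{1}$$

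For any two policies $\pi$ and $\omega$, it also gives

$$V^\omega-V^\pi=(I-\gamma T_\omega)^{-1}u,\qquad u(s)=\sum_a\omega(a|s)\Delta^\pi(s,a). \tag{2}$$

The inverse is nonnegative with row sums $1/(1-\gamma)$. So if the horizon is at most $H$, then

$$\|\Delta^\omega-\Delta^\pi\|_\infty\le2\|V^\omega-V^\pi\|_\infty\le 2H\|u\|_\infty. \tag{3}$$

### 2.2 Supermajority voting and sign patterns

Majority preferences can cycle, but convexity restores stability. Kramer [17] proved this for voting on one issue at a time, and Greenberg [18] proved it for supermajorities that depend on the dimension. Theorem 3.1 adapts these ideas to MDPs using Nash's fixed-point map [19]. The geometric weights behind Theorem 3.2 resemble those of Myerson's proper equilibria [20]. Discarding or down-weighting refuted heads is the method of the halving and weighted majority algorithms [15].

We use the following form of Warren's theorem [21, 22]. It has also been used to count orientations of cubes arising from complementarity problems [23].

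**Sign-pattern bound.** *If $L\ge p$, then $L$ real polynomials of degree at most $D\ge1$ in $p$ variables realize at most $(8eDL/p)^p$ sign vectors in $\{-,0,+\}^L$.*

### 2.3 Policy iteration and learning from corrections

Without a bound on the horizon, greedy policy iteration is not polynomial [8], even on deterministic MDPs [9]. Disser et al. [10] rule out broad classes of ranking-based rules with little or no memory. Hansen and Zwick [11] give a subexponential algorithm for two actions per state, but it is told the sign of every advantage at each queried policy. Linear programming methods, including the recent strongly polynomial ones (see [12]), read the numerical model.

Our feedback is an instance of the trial-and-error model of Bei, Chen and Zhang [13], in which a verifier names one violated condition of its choice. Amin, Jiang and Singh [14] bound the number of expert interventions when the dynamics are known and only the reward is hidden. With known dynamics, an advantage sign is a linear constraint on the reward, and cutting planes apply. Here the dynamics are unknown too, and the constraints are no longer linear.

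## 3 Weak improvers and stable policies

A set $C\subseteq S\times A$ is a *correction* to $\pi$ if

$$\Delta^\pi(s,a)\ge0\quad\text{for all }(s,a)\in C,\qquad\text{with at least one inequality strict.} \tag{4}$$

For $C=\{(s,\omega(s)):s\in S\}$, this is the weak improvement condition of [1, Theorem 3.1], with the requirement that some value increases. A single pair with positive advantage is also a correction.

A *learner* proposes policies $\pi_1,\pi_2,\dots$. A *weak improver* answers "optimal" if the proposal is optimal, and otherwise returns any correction. Its choice may depend on the whole history, and it need not say which inequality in (4) is strict. A *single-pair improver* always returns a correction of size one. The learner sees only these answers. We call it *coin-free* if its proposals, which may be stochastic policies, are determined by the earlier answers.

A *head* is an MDP on $S$ and $A$. It *approves* $C$ at $\pi$ if (4) holds for its own advantages, and *rejects* $C$ otherwise. An *ensemble* is a finite set of heads with nonnegative weights summing to one.

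**Theorem 3.1** (Stable lottery)**.** *Every ensemble has a policy at which each single pair is rejected by heads of total weight at least $1/|A|$.*

This suffices when the true MDP is one of finitely many candidates. To handle a continuum, we want all proposals to lie in a finite set. Rounding the policy of Theorem 3.1 does not work, because many heads may be indifferent there and an arbitrarily small change can make them all agree. The next theorem overcomes this. For $H\ge1$, put

$$N=\lceil |A|(8H+1)^m\rceil,\qquad G=\{\pi:\ N\pi(a|s)\in\mathbb Z\text{ for all }s,a\}. \tag{5}$$

**Theorem 3.2** (Stable lottery on a fixed grid)**.** *Every ensemble whose heads have horizon at most $H$ has a policy in $G$ at which each set $C\subseteq S\times A$ is rejected by heads of total weight at least $1/m^2$.*

The grid does not depend on the number of heads, on their numerical data, or on how small their advantages are.

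## 4 Regret bounds and optimal voting

**Theorem 4.1** (Main theorem)**.** *For all finite $S,A$ and every $H\ge1$, there is a coin-free learner with the following guarantee. On every MDP on $S,A$ with horizon at most $H$, and against every weak improver, it proposes an optimal policy after at most*

$$O\big(nm^5\log 2H\big)=O\big(|S|^6|A|^5\log 2H\big)$$

*corrections.*

When the true MDP is known to be one of $K$ heads, the dependence on the state space and the horizon can be removed for single-pair improvers. Define

$$K_0=K,\qquad K_{j+1}=K_j-\lceil K_j/|A|\rceil,\qquad q(K)=\max\{j:K_j\ge1\}. \tag{6}$$

Then $q(K)\le|A|\ln K$, and $q(K)=\lfloor\log_2K\rfloor$ when $|A|=2$.

**Theorem 4.2** (Exact bound for $K$ heads)**.** *Given any $K$ heads that include the true MDP, some coin-free learner proposes an optimal policy after at most $q(K)$ corrections from any single-pair improver. For every $K$, $A$ and $\gamma$, there are $K$ heads on $|A|^K$ states for which no coin-free learner has a smaller worst-case bound.*

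Both upper bounds also bound net regret. Normalize rewards to $[0,1-\gamma]$ as in [1], and let the learner repeat an optimal policy once it has found one. Then $\sum_{t\ge1}\|V^*-V^{\pi_t}\|_\infty$ is at most the number of corrections.

## 5 Swarm Lottery algorithm

---

**Algorithm 1** Swarm Lottery

1. Start with a finite set $\mathcal K$ of heads.
2. Give the heads in $\mathcal K$ equal weights, and choose $\pi$ by Theorem 3.1 or Theorem 3.2.
3. Propose $\pi$. If the answer is "optimal", stop.
4. Delete from $\mathcal K$ the heads that reject the returned correction at $\pi$, and go to step 2.

---

Theorem 4.2 uses the given heads and Theorem 3.1. Theorem 4.1 uses one head for each possible table of advantage signs on $G$, and Theorem 3.2. This second ensemble is exponentially large. We do not claim that step 2 takes polynomial time in general.

Step 2 is easy for episodic problems with single-pair corrections. Suppose that one ordering of the states makes every transition of every head move forward, until an absorbing state whose actions are identical. Process the states backward. At each state, the heads evaluate the actions using the choices already elected downstream. Elect an action that is greedy for at least a $1/|A|$ share of the heads. These heads reject every pair at that state, as Theorem 3.1 requires.

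The single-pair algorithm also tolerates an imperfect ensemble. Start with unit weights, and halve the weight of a rejecting head instead of deleting it. Each correction multiplies the total weight by at most $1-1/(2|A|)$. If some head rejects at most $r$ corrections, its weight stays at least $2^{-r}$. There are then at most $2|A|(\ln K+r\ln2)$ corrections.

## 6 Hard instances and results

Both lower bounds allow the learner to flip coins and to know $\gamma$ and the family of MDPs.

**Theorem 6.1** (Pure policies fail)**.** *Let $k\ge1$, $K=2^k$ and $1/(1-\gamma)\ge2^{12k+20}$. There are $K$ heads with $2k+4$ states, two actions and discount $\gamma$ such that:*

1. *at every pure policy, some single pair is approved by at least $K-1$ heads;*
2. *for every $q$ and every learner that proposes only pure policies, there are a head and a single-pair improver for it under which the first $q$ proposals include an optimal policy with probability at most $q/K$.*

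On this ensemble, Algorithm 1 needs at most $k$ corrections, while a pure learner needs $2^{k-1}$ calls to succeed with probability one half. At the smallest allowed horizon $H$, these counts are $O(\log H)$ and $\Omega(H^{1/12})$. Sampling a head's greedy policy, plurality voting and set-cover selection all produce pure policies. The lower bound therefore applies to each of them under this feedback.

**Theorem 6.2** (The horizon cannot be removed)**.** *Let $k\ge2$ and $1\le q\le2^{k-2}$ be integers, and suppose that*

$$\log_2\frac1{1-\gamma}\ge(48k+80)(2k)^q.$$

*For every learner, there are an MDP with $2k+4$ states, two actions and discount $\gamma$, and a single-pair improver, such that with probability at least $1/2$ none of the first $q$ proposals is optimal.*

Taking $q=2^{k-2}$ rules out any bound polynomial in $|S|$ and $|A|$ alone. Below that value of $q$, the lower bound grows like $\log\log H/\log k$. This does not match the factor $\log H$ in Theorem 4.1.

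## 7 Concluding remarks

Weak improvements carry enough information to solve a discounted MDP in few rounds, however they are chosen. An ensemble extracts this information when its heads evaluate one shared policy and vote on changes to it. In episodic problems with single-pair corrections, backward plurality voting is enough. With cycles and long horizons, the elected policy must in general be a lottery, and insisting on one action per state can cost exponentially many rounds.

# APPENDICES

## A Theoretical results

**Proof of Theorem 3.1.** Call a set of heads *large* if its weight exceeds $1-1/|A|$. By a union bound, any $|A|$ or fewer large sets have a common head. Let $\Delta_i^\pi$ be the advantage in head $i$, and define

$$g_\pi(s,a)=\max_{J\text{ large}}\ \min_{i\in J}\ \max\{\Delta_i^\pi(s,a),0\}.$$

This is continuous in $\pi$. It is positive exactly when a large set approves $(s,a)$. By Brouwer's theorem, the map

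$$\pi(a|s)\longmapsto\frac{\pi(a|s)+g_\pi(s,a)}{1+\sum_bg_\pi(s,b)}$$

has a fixed point $\pi$. At that point, $\pi(a|s)\sum_bg_\pi(s,b)=g_\pi(s,a)$.

Suppose the sum is positive at some state $s$. Then each action in the support of $\pi(\cdot|s)$ is approved by a large set. A head common to these sets has positive advantage on the whole support, contradicting (1). Hence $g_\pi=0$, and no pair is approved by a large set. □

Theorem 3.2 follows from a statement that involves no weights: if a correction is claimed at every grid policy, then a few of the claims are already inconsistent.

**Lemma A.1.** *Let $\lambda$ assign a nonempty set $\lambda(\pi)\subseteq S\times A$ to each $\pi\in G$. There is a set $X\subseteq G$ with $|X|\le m^2$ such that no MDP of horizon at most $H$ approves $\lambda(\pi)$ at $\pi$ for all $\pi\in X$.*

*Proof.* **Step 1: a minimal closed face.** For $E\subseteq S\times A$, write $E_s=\{a:(s,a)\in E\}$. For $b\in G$, let $F(E,b)$ be the set of policies $\pi$ such that

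- $\pi(\cdot|s)$ is supported on $E_s$ when $E_s\ne\emptyset$;
- $\pi(\cdot|s)=b(\cdot|s)$ when $E_s=\emptyset$.

This set is nonempty, compact and convex. Call $(E,b)$ *closed* if $\lambda(\pi)\subseteq E$ for every $\pi\in F(E,b)\cap G$.

Any pair with $E=S\times A$ is closed. Choose a closed pair $(E,b)$ with $d=|E|$ as small as possible, and write $F=F(E,b)$. We have $d\ge1$, because $F(\emptyset,b)=\{b\}$ and $\lambda(b)\ne\emptyset$. Note that $F(U,x)\subseteq F$ whenever $U\subseteq E$ and $x\in F\cap G$.

**Step 2: a chain from each grid point.** Fix $x\in F\cap G$. We construct an ordering $e_1,\dots,e_d$ of $E$ and grid policies $x_1,\dots,x_d$.

Given $U=\{e_1,\dots,e_{j-1}\}$ with $j\le d$, minimality shows that $(U,x)$ is not closed. So we can choose

$$x_j\in F(U,x)\cap G\qquad\text{and}\qquad e_j\in\lambda(x_j)\setminus U.$$

Since $x_j\in F$ and $(E,b)$ is closed, $e_j\in E$. Also $x_1=x$.

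Put $\kappa=1/(8H+1)$, so that $\sum_{j\ge1}\kappa^j=1/(8H)$. Define $v_x\in\mathbb R^{S\times A}$ by $v_x(e_j)=\kappa^j$, with $v_x=0$ outside $E$. Say that an MDP *approves the chain of $x$* if it approves $\lambda(x_j)$ at $x_j$ for every $j$.

**Step 3: an approved chain gives an improving direction on a neighbourhood.** Consider an MDP of horizon at most $H$ that approves the chain of $x$. We claim that

$$\langle v_x,\Delta^y\rangle>0\qquad\text{for all }y\in F\text{ with }\|y-x\|_\infty<1/N. \tag{7}$$

Write $a_j=\Delta^x(e_j)$ and $\alpha=\max_j|a_j|$. The MDP approves $\lambda(x)\subseteq E$ at $x$, so $\alpha>0$.

Apply (3) with $\pi=x$ and $\omega=x_j$. Each entry of $u$ is either zero, by (1), or an average of some of $a_1,\dots,a_{j-1}$. Since $\Delta^{x_j}(e_j)\ge0$, we obtain

$$a_j\ge-2H\sum_{l<j}|a_l|.$$

Let $Z=\sum_j\kappa^j|a_j|$. The negative terms satisfy

$$\sum_j\kappa^j\max\{-a_j,0\}\le2H\sum_l\kappa^l|a_l|\sum_{j>l}\kappa^{j-l}\le\frac Z4.$$

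Therefore

$$\langle v_x,\Delta^x\rangle\ge Z/2\ge\kappa^m\alpha/2. \tag{8}$$

Now apply (3) with $\pi=x$ and $\omega=y$. By (1),

$$u(s)=\sum_a\big(y(a|s)-x(a|s)\big)\Delta^x(s,a).$$

The difference $y-x$ vanishes outside $E$, so $\|u\|_\infty\le|A|\alpha/N\le\kappa^m\alpha$. Hence

$$|\langle v_x,\Delta^y-\Delta^x\rangle|\le\frac1{8H}\cdot2H\kappa^m\alpha=\frac{\kappa^m\alpha}4.$$

Together with (8), this proves (7).

**Step 4: a fixed point.** Every $y\in F$ is at distance less than $1/N$ from some point of $F\cap G$. To see this, round each $Ny(a|s)$ to its floor or ceiling while preserving the sum at each state. Thus

$$v(y)=\sum_{x\in F\cap G}\max\{0,\ 1/N-\|y-x\|_\infty\}\;v_x$$

is continuous on $F$, positive on $E$, and zero outside $E$.

Define $\Phi:F\to F$ by normalizing $v(y)$ to a distribution at each state with $E_s\ne\emptyset$, and using $b$ at the other states. Brouwer's theorem gives a point $y=\Phi(y)$. At every state, $v(y)(s,\cdot)$ is then a multiple of $y(\cdot|s)$. By (1),

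$$\langle v(y),\Delta^y\rangle=0\qquad\text{in every MDP.} \tag{9}$$

By Carathéodory's theorem for cones in $\mathbb R^E$, the nonzero vector $v(y)$ is a positive combination of at most $d$ vectors $v_x$ with $\|y-x\|_\infty<1/N$. Let $X$ be the union of the chains of these points, so $|X|\le d^2\le m^2$. If an MDP of horizon at most $H$ approved all these chains, (7) would give $\langle v(y),\Delta^y\rangle>0$. This contradicts (9). □

**Proof of Theorem 3.2.** Suppose the theorem fails. Then each $\pi\in G$ has a set $\lambda(\pi)$ rejected by weight less than $1/m^2$. This set is nonempty, since every head rejects the empty set. Take $X$ from Lemma A.1. The heads that reject $\lambda(\pi)$ at some $\pi\in X$ have total weight less than one. So some head approves all of these sets, contradicting the lemma. □

**Proof of Theorem 4.1.** The *table* of an MDP is the list of signs of $\Delta^\pi(s,a)$ over $\pi\in G$ and $(s,a)\in S\times A$. We first count tables.

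Treat the entries of $R$ and $\gamma T$ as $p=m(n+1)$ real variables. For fixed $\pi$, Cramer's rule shows that

$$\det(I-\gamma T_\pi)\,\Delta^\pi(s,a)$$

is a polynomial of degree at most $n+1$ in these variables. The determinant is positive for every MDP, since $I-t\gamma T_\pi$ is invertible for all $t\in[0,1]$. A table is therefore a sign vector of $L=m|G|$ such polynomials.

We have $L\ge p$ because $|G|\ge2^n$. By the sign-pattern bound, the number $K$ of tables is at most $(8e|G|)^{m(n+1)}$. Since $|G|\le(N+1)^m$ and $\ln(N+1)=O(m\log2H)$,

$$\ln K=O(nm^3\log2H).$$

For each table realized by an MDP of horizon at most $H$, choose one such MDP as a head. Run Algorithm 1 with Theorem 3.2. All proposals lie in $G$, so the head that shares the true MDP's table approves every correction and is never deleted. Each correction deletes at least a $1/m^2$ share of the remaining heads. After $q$ corrections, $1\le K(1-1/m^2)^q$. Hence $q\le m^2\ln K=O(nm^5\log2H)$. □

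**Proof of Theorem 4.2.** Put $h=|A|$. The map $K\mapsto K-\lceil K/h\rceil=\lfloor(1-1/h)K\rfloor$ is nondecreasing.

*Upper bound.* Run Algorithm 1 with Theorem 3.1. After $j$ corrections, at most $K_j$ heads remain. The true head is among them, so $j\le q(K)$.

*Lower bound.* Identify $A$ with $\mathbb Z_h$. Create one state for each map $c:\{1,\dots,K\}\to\mathbb Z_h$, and let every action be a self-loop. Head $i$ has rewards

$$R_i(c,a)=-(h+1)^{(c(i)-a)\bmod h}.$$

Its advantage is $\Delta_i^\pi(c,a)=R_i(c,a)-\sum_{a'}\pi(a'|c)R_i(c,a')$.

Let $b$ be a most likely action of $\pi$ at $c$. Suppose $c(i)\ne b$, and write $j=(c(i)-b)\bmod h\ge1$. All rewards are negative and $\pi(b|c)\ge1/h$, so

$$\Delta_i^\pi(c,b+1)\ge-(h+1)^{j-1}+(h+1)^j/h>0.$$

An adversary keeps a set $U$ of heads that have approved all its answers, starting with all $K$. Given a proposal, it picks a state $c$ that divides $U$ as evenly as possible among the $h$ values. It answers $(c,b+1)$ and removes the heads with $c(i)=b$. At most $\lceil|U|/h\rceil$ heads are removed.

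After $q(K)$ answers, some head remains. If that head is the true MDP, all these answers are valid, and the coin-free learner makes the same proposals. □

### A.1 Open questions

**Dependence on the horizon.** Up to factors polynomial in $m$, is the right dependence $\log H$, $\log\log H$, or something in between?

**Running time.** Can a bound like that of Theorem 4.1 be attained in polynomial time?

**Pure policies at moderate horizons.** Theorem 6.1 uses a horizon exponential in the number of states. We do not know whether pure proposals can attain a bound polynomial in $m$ and $H$.

## B Lower bound results

The construction uses a ladder of choices and coin flips like that of Melekopoglou and Condon [5], and the tent-map representation of a square used by Yarotsky [24]. A restart turns the value into a ratio. By moving the pole of this ratio, each head breaks a long cycle of policies at a different place. The counting argument at the end is in the style of Angluin [16].

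### B.1 MDP formulation

Fix $k\ge1$, and put $K=2^k$ and $\varepsilon=2^{-6k-10}$. Then $k^2\varepsilon\le1/(1024K^4)$.

**The ladder.** Its states are $s_0$ and $d_j,c_j$ for $1\le j\le k+1$. Its actions are $0$ and $1$. The moves are as follows.

- From $s_0$, go to $d_1$ or $c_1$ with equal probability.
- From $c_j$ with $j\le k$, go to $d_{j+1}$ or $c_{j+1}$ with equal probability.
- From $d_j$ with $j\le k$, action $0$ goes to $d_{j+1}$ and action $1$ goes to $c_{j+1}$.
- From $d_{k+1}$ or $c_{k+1}$, return to $s_0$.

A *pass* is one trip from $s_0$ back to $s_0$. Actions matter only at $d_1,\dots,d_k$, so a pure policy is a vector $\xi\in\{0,1\}^k$.

Let $p_j$ be the probability that a pass visits $c_j$. Then $p_1=1/2$ and

$$p_{j+1}=\begin{cases}p_j/2&\text{if }\xi_j=0,\\ 1-p_j/2&\text{if }\xi_j=1.\end{cases} \tag{10}$$

Write $p_j=(2t_j+1)/2^j$. The two cases give $t_{j+1}=t_j$ and $t_{j+1}=2^j-1-t_j$, which is the recursion of the reflected Gray code. So the pure policies can be listed as $\xi(0),\dots,\xi(K-1)$, where $\xi(t)$ has

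$$p_{k+1}=p(t):=\frac{2t+1}{2K}.$$

The vectors $\xi(t)$ and $\xi(t+1\bmod K)$ differ in exactly one coordinate $j$. Call $(d_j,\xi_j(t+1\bmod K))$ the *successor pair* of $t$.

**A quadratic cost.** Both cases of (10) give

$$p_{j+1}(1-p_{j+1})=\tfrac14p_j+\tfrac14p_j(1-p_j).$$

Iterating this identity,

$$p_{k+1}(1-p_{k+1})=4^{-k-1}+\sum_{j=1}^k4^{j-k-1}p_j. \tag{11}$$

Fix $i\in\{0,\dots,K-1\}$ and put $z=(i+1)/K$. Define state costs

$$f(s_0)=z^2-4^{-k-1},\qquad f(c_j)=-4^{j-k-1}\ \ (j\le k),\qquad f(c_{k+1})=1-2z,$$

with $f(d_j)=0$ for all $j$. By (11), a pass under $\xi(t)$ has expected cost $(z-p(t))^2$.

We replace $f$ by an equivalent nonnegative cost. Let $W(s)$ be the least expected cost from $s$ to the end of the pass, including $f(s)$. For $j\le k$, set

$$\ell(d_j,0)=W(d_{j+1})-W(d_j),\qquad \ell(d_j,1)=W(c_{j+1})-W(d_j).$$

Set $\ell(s_0,\cdot)=W(s_0)=\min_t(z-p(t))^2\in[0,1]$, and $\ell=0$ elsewhere.

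We have $W(d_j)=\min\{W(d_{j+1}),W(c_{j+1})\}$, and $-4/3\le W\le1$ away from $s_0$. Hence $0\le\ell(d_j,a)\le3$. Telescoping $W$ along a pass shows that the expected total of $\ell$ under $\xi(t)$ is also $(z-p(t))^2$.

**The MDP $M_{i,\delta}$.** Let $\delta\in(0,1]$, and add an absorbing state $\bot$. There are now $2k+4$ states.

- At $d_j$ with $j\le k$, action $0$ leaves the state unchanged with probability $1-\delta$.
- In all other cases outside $\bot$, the ladder move is *attempted*. It is diverted to $\bot$ with probability $\varepsilon\ell(s,a)$, and is carried out otherwise.
- The reward is $\varepsilon z$ at $d_{k+1}$, $\varepsilon(z-1)$ at $c_{k+1}$, and zero elsewhere.

A positive affine change would put the rewards in $[0,1-\gamma]$ without changing any correction.

For a policy $\pi$, write $x_j=\pi(1|d_j)$. The move eventually attempted from $d_j$ uses action $1$ with probability

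$$\tilde x_j=\frac{x_j}{x_j+\delta(1-x_j)}. \tag{12}$$

Say that $\pi$ *rounds to* $t$ if $|\tilde x_j-\xi_j(t)|\le\varepsilon$ for all $j\le k$. This depends on $\delta$ but not on $i$. Every pure policy rounds to its own index.

### B.2 A nearly unanimous cycle

**Lemma B.1.** *Suppose $1-\gamma\le\varepsilon^2\delta$ and $\pi$ rounds to $t$. Then in $M_{i,\delta}$,*

$$\left|V^\pi(s_0)-\frac1{z-p(t)}\right|<\frac1{2K}.$$

*Proof.* Put $w=z-p(t)$, so that $1/(2K)\le|w|\le1$. Generate one pass under $\pi$, with waiting but without diversions. Let $\Theta$ be its duration and $\Lambda$ the sum of $\ell$ over its attempted moves. Let $\sigma=z-\mathbb 1\{c_{k+1}\text{ is visited}\}$. Then

$$\mathbb E\Theta\le2+k/\delta\le3k/\delta,\qquad0\le\Lambda\le4k,\qquad|\sigma|\le1.$$

The attempted moves can be coupled with those of $\xi(t)$ so that they differ with probability at most $k\varepsilon$. Thus

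$$|\mathbb E\Lambda-w^2|\le4k^2\varepsilon,\qquad|\mathbb E\sigma-w|\le k\varepsilon. \tag{13}$$

Let $Y=\gamma^\Theta\prod(1-\varepsilon\ell)$, where the product runs over attempted moves. The reward of a pass arrives at its last step. Conditioning on the first pass gives $V^\pi(s_0)=\rho/\mu$, where

$$\mu=1-\mathbb EY,\qquad\rho=\varepsilon\,\mathbb E[\sigma Y/\gamma].$$

We have

$$\varepsilon\Lambda-\tfrac12\varepsilon^2\Lambda^2\le1-Y\le\varepsilon\Lambda+(1-\gamma)\Theta.$$

Taking expectations gives $|\mu/\varepsilon-\mathbb E\Lambda|\le8k^2\varepsilon$ and $\mu\le5k\varepsilon$. Since $Y\le Y/\gamma\le1$, we also have $|\rho/\varepsilon-\mathbb E\sigma|\le\mu$. With $\eta=12k^2\varepsilon$, (13) now yields

$$|\mu/\varepsilon-w^2|\le\eta,\qquad|\rho/\varepsilon-w|\le\eta.$$

Our choice of $\varepsilon$ ensures $\eta\le w^2/2$. Therefore

$$\left|\frac\rho\mu-\frac1w\right|\le\frac{4\eta}{|w|^3}\le32K^3\eta\le\frac{384}{1024K}<\frac1{2K}.\qquad\square$$

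**Lemma B.2.** *Suppose $1-\gamma\le\varepsilon^2\delta$ and $\pi$ rounds to $t\ne i$. Then the successor pair of $t$ has positive advantage at $\pi$ in $M_{i,\delta}$.*

*Proof.* Let $t'=t+1\bmod K$. Obtain $\omega$ from $\pi$ by playing the successor pair's action with probability one at its state. Then $\omega$ rounds to $t'$.

If $t<K-1$, then $z-p(t)$ and $z-p(t')=z-p(t)-1/K$ have the same sign, because $t\ne i$. If $t=K-1$, then $z-p(t)<0<z-p(t')$. All these numbers have absolute value at most one, so in both cases

$$\frac1{z-p(t')}-\frac1{z-p(t)}\ge\frac1K.$$

Lemma B.1 gives $V^\omega(s_0)>V^\pi(s_0)$. In (2), the only entry of $u$ that can be nonzero is the advantage of the successor pair. The inverse in (2) is nonnegative, so this advantage is positive. □

### B.3 Proofs of the lower bounds

In $M_{i,\delta}$, use the following improver. If the proposal rounds to some $t\ne i$, it returns the successor pair of $t$, which is valid by Lemma B.2. Otherwise it returns any valid single pair, or "optimal" if there is none.

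**Proof of Theorem 6.1.** Take the heads $M_{i,1}$ for $0\le i<K$. The assumption on $\gamma$ says that $1-\gamma\le\varepsilon^2$, so Lemma B.2 gives the first claim.

For the second claim, assume $q<K$, draw $i$ uniformly, and fix the learner's coins. Simulate the learner while always answering with the successor pair. Its first $q$ proposals have indices $t_1,\dots,t_q$ that do not depend on $i$. If $i$ is not among these indices, the real interaction coincides with the simulation and all $q$ proposals are suboptimal. The success probability is therefore at most $q/K$. Averaging over the coins, the same bound holds for some fixed $i$. □

**Proof of Theorem 6.2.** Put $D=4(2k)^q$. Draw $i\in\{0,\dots,K-1\}$ and $l\in\{0,\dots,D-1\}$ independently and uniformly. Use $M_{i,\delta}$ with $\delta=\varepsilon^{2l}$. The assumption on $\gamma$ gives $1-\gamma\le\varepsilon^{2D}\le\varepsilon^2\delta$.

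Fix the learner's coins. Each correction is one of the $2k$ pairs at $d_1,\dots,d_k$. So the first $q$ proposals lie in a set $\Pi$, independent of $i$ and $l$, with

$$|\Pi|\le\sum_{j<q}(2k)^j\le2(2k)^{q-1}.$$

If a policy does not round to any index, then some $\tilde x_j$ lies in $(\varepsilon,1-\varepsilon)$. By (12), this forces

$$\varepsilon<\frac{x_j}{(1-x_j)\,\varepsilon^{2l}}<\frac1\varepsilon.$$

For a given policy and coordinate, at most one value of $l$ satisfies these inequalities. Hence every policy in $\Pi$ rounds, except for at most $k|\Pi|\le D/4$ values of $l$.

For each remaining $l$, simulate the successor answers as in the previous proof. This produces $q$ indices independent of $i$, and success requires $i$ to be one of them. The total success probability is at most $1/4+q/K\le1/2$. Averaging over the coins, the same bound holds for some fixed $i$ and $l$. □
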